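\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{The Power--Delay--Jitter Tradeoff of Fixed-Modulation Links over I.I.D. Fading near Minimum Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how average power, mean delay and jitter (the standard deviation of the packet delay) constrain one another on a fading link operated close to its minimum power. The link has Bernoulli arrivals, i.i.d.\ fading and fixed modulation, and every stationary causal first-in first-out scheduler is allowed. We first take a channel with finitely many states, and an arrival rate that exceeds the probability of the best state and is not a partial sum of the ordered state probabilities. We find the delay--jitter region to within a bounded number of slots, uniformly in the power budget. It is attained by adding one threshold on packet age to a joint channel and queue threshold policy. If the least mean delay $D$ is large, minimizing it forces a jitter of order at least $\sqrt{D}$, whereas bounded jitter costs an extra delay of order $\sqrt{D\ln D}$, with an explicit constant. We then take a fading law with positive density at the operating point, such as Rayleigh fading. We find the least excess power to within a factor $1+o(1)$ as the limits on delay and jitter grow at any relative speed. Here jitter cannot stay bounded. As the excess power vanishes, the least jitter approaches $0.2725\ldots$ times the least mean delay, for every such law.
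\end{abstract}

\section{Introduction}

Voice, video and control traffic need packets to arrive both soon and regularly. A transmitter on a fading channel saves power by holding packets until the channel improves, which makes their delay longer and also less predictable. A cross-layer design for real-time traffic therefore has three quantities to balance: average power, mean delay and delay jitter.

The tradeoff between the first two has been studied since \cite{CC}. Berry and Gallager \cite{BG} showed that, with strictly convex power costs, operating within $\epsilon$ of the minimum power requires a mean delay of order at least $\epsilon^{-1/2}$. Piecewise linear costs can lower this to $\ln(1/\epsilon)$ \cite{Neely,VM}. Liu, Chen and Letaief \cite{LCL} solved the mean-delay problem for Bernoulli traffic on an $M$-state channel, where the optimal policy has one queue threshold per channel state. Threshold results were later obtained for bursty arrivals \cite{WLCE}, Markov arrivals \cite{ZCLS} and correlated channels \cite{DSSS}. In \cite{LCL}, modulation is fixed partly in order to reduce jitter, but jitter does not enter the optimization.

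Jitter has its own literature. Regulators that hold a packet until an eligibility time were proposed for wired networks in \cite{VZF}, and jitter regulation was analyzed competitively in \cite{MP}. A recent study evaluates and mitigates jitter on vehicular links \cite{Paul}. We know of no matching converse and achievability results for jitter under a power constraint. One obstacle is that Little's law, which reduces mean delay to a one-dimensional queue, does not apply to the variance. A scheduler that controls jitter can make use of the age of every stored packet.

In this paper, we solve the three-way problem near minimum power for the link of \cite{LCL}, over all stationary causal first-in first-out (FIFO) schedulers. There are two different answers.
\begin{itemize}
\item \emph{$M$-state channels}, under condition (M) below on the arrival rate. Up to a bounded error, a packet must wait until $K$ further packets have arrived, where $K$ is an explicit multiple of $\ln(1/\epsilon)$. The best tradeoff comes from raising this waiting time to a constant floor $T$. This gives the delay--jitter region to within a bounded number of slots (Theorem~\ref{thm:finite}) and the price of each level of jitter (Corollary~\ref{cor:price}).
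\item \emph{Continuous fading}, under condition (C) below. The excess power needed for a delay distribution on a large scale is proportional to its Fisher information (Theorem~\ref{thm:fisher}). A second effect appears when the mean delay reaches the order of the squared jitter: the buffer then gives a useful preview of the packets that will fall due. Theorem~\ref{thm:surface} combines the two effects in one asymptotic formula for the whole tradeoff surface.
\end{itemize}

Several ideas are borrowed. Counting the arrivals during a sojourn goes back to \cite{HN}. The relation between quadratic control cost and Dirichlet energy is classical \cite{Holland}, and its case with a linear holding cost, which leads to the Airy equation, appears in \cite{KR}. Linear-quadratic control with preview is treated in \cite{Tomizuka}, and the related production smoothing filters in \cite{GKH}. The value of an externally supplied lookahead in queues is studied in \cite{SSX}. In our problem the scheduler creates its own lookahead by delaying packets.

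Section~\ref{sec:model} describes the model, and Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:finite} and~\ref{sec:cont} treat $M$-state and continuous fading. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes. We write $\|\cdot\|$ for the $L^2$ norm and $x^{\pm}=\max\{\pm x,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the scheduler.

\section{System Model}\label{sec:model}

\subsection{System Description}

Slots are indexed by $t\in\mathbb{Z}$. The arrivals $a[t]\in\{0,1\}$ are i.i.d.\ with mean $\alpha\in(0,1)$. We put
\[
\sigma^2=\alpha(1-\alpha),\qquad \xi=(1-\alpha)/\alpha .
\]
At most one packet is sent per slot, and sending it in slot $t$ takes power $P[t]\in[0,\infty)$. The levels $P[t]$ are i.i.d.\ with distribution function $F$, and independent of the arrivals. We represent them as $P[t]=F^{-1}(\zeta[t])$, where the $\zeta[t]$ are i.i.d.\ and uniform on $(0,1)$. Observing $\zeta[t]$ amounts to observing $P[t]$ and a private random number. With $v[t]\in\{0,1\}$ denoting the transmission decision, the unlimited buffer evolves as
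\begin{equation}\label{eq:queue}
q[t]=q[t-1]+a[t]-v[t]\in\{0,1,2,\dots\}.
\end{equation}

Let $\lambda=F^{-1}(\alpha)$. We consider two kinds of channel.
\begin{itemize}
\item[(M)] The state $h[t]$ equals $i$ with probability $\eta_i>0$ and then requires power $P_i$, where $P_1<\dots<P_M$. For some $m\ge2$,
\[
p_-:=\eta_1+\dots+\eta_{m-1}<\alpha<\eta_1+\dots+\eta_m=:p_+ .
\]
In this case $\lambda=P_m$.
\item[(C)] $F$ is differentiable at $\lambda$, with $F'(\lambda)=1/\kappa\in(0,\infty)$.
\end{itemize}
Condition (C) requires no moments. It holds for channel inversion under Rayleigh fading, where $F(x)=e^{-1/x}$ and $\kappa=1/(\alpha\ln^2\alpha)$.

\subsection{Stationary Scheduling}

A \emph{scheduler} is a process $(v,q)$ that satisfies \eqref{eq:queue}, is jointly stationary with $(a,\zeta)$, has $\E q[t]<\infty$, and is causal. Causality means that the inputs after slot $t$ are independent of the history $\mathcal F_t$ of $(a,\zeta,v,q)$ up to slot $t$. Arbitrary memory, randomization and time sharing are allowed. In particular, the loss-free policies of \cite{LCL} in steady state are schedulers. By \eqref{eq:queue}, $\E v[t]=\alpha$.

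Packets leave in FIFO order. For given transmission slots, this is the order with the least delay variance \cite{Kingman}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Queueing Delay and Jitter}

Let $W$ be the delay of a typical packet, that is, of the packet arriving in slot $0$, conditioned on $a[0]=1$. By stationarity, a typical packet may equally be sampled at its departure. The mean delay is $\bar D=\E W$ and the jitter is $\bar J=\|W-\bar D\|$.

For an integer $d\ge0$, define
\[
N_d[t]=a[t-d+1]+\dots+a[t],\qquad z_d[t]=q[t]-N_d[t].
\]
Thus $z_d$ measures how far the scheduler lags behind a line with constant delay $d$. We drop the index $t$ when it does not matter.

\begin{lem}\label{lem:fifo}
Every scheduler satisfies the following, for all $d\ge0$.
\begin{enumerate}
\item[(i)] $\E z_d^{\pm}=\alpha\E(W-d)^{\pm}$. In particular, $\E q=\alpha\bar D$.
\item[(ii)] For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$ and $\alpha$, such that
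\[
\|z_d\|\le(1+\delta)\alpha\|W-d\|+C_\delta,\qquad
\alpha\|W-d\|\le(1+\delta)\|z_d\|+C_\delta .
\]
\item[(iii)] Along any sequence of schedulers and scales $L\to\infty$, $W/L$ converges in distribution to a law $\nu$ if and only if $q/(\alpha L)$ does.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Under FIFO the buffer holds the $q[t]$ latest arrivals. So $z_d^+[t]$ counts the packets that arrived by slot $t-d$ and are still stored, and $z_d^-[t]$ counts those that arrived after slot $t-d$ and have left. A packet with delay $W$ is counted in $(W-d)^+$ and $(W-d)^-$ slots, respectively. Stationarity gives the claim.

(ii) We may assume $\delta<1$. Let $S_j=N_j[t-d]$ and $S_j'=N_j[t-d+j]$. Then $z_d-S_j=z_{d+j}$. Also $z_d+S_j'$ equals $z_{d-j}$ for $j\le d$ and is nonnegative for $j>d$. With $X=|W-d|$, part (i) shows that
\[
\Sigma:=\sum_{j\ge0}\big[(z_d-S_j)^++(z_d+S'_j)^-\big]
\quad\text{has mean}\quad \frac{\alpha}{2}\,\E[X(X+1)].
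\]
Let $Y=\sup_{j\ge0}(\max\{|S_j-\alpha j|,|S_j'-\alpha j|\}-\delta\alpha j)$. By Hoeffding's inequality, $\|Y\|$ is bounded in terms of $\delta$ and $\alpha$. Depending on the sign of $z_d$, only one of the two series in $\Sigma$ is nonzero. Comparing it with an integral gives
\[
\frac{((|z_d|-Y)^+)^2}{2(1+\delta)\alpha}\le\Sigma\le\frac{(|z_d|+Y+1)^2}{2(1-\delta)\alpha}.
\]
Take expectations and square roots, apply the triangle inequality, and rename $\delta$.

(iii) Fix $x\ge0$ and apply (i) to the negative parts with $d=\lfloor xL\rfloor$. Since $\E|N_d-\alpha d|\le\sqrt d$,
\[
\E(x-W/L)^+-\E(x-q/(\alpha L))^+\to0 .
\]
These two expectations are the integrals of the distribution functions over $[0,x]$. Their convergence for all $x$ to the corresponding integral for $\nu$ is equivalent to weak convergence to $\nu$.
\end{proof}

\subsection{Power Consumption}

Let $v^0[t]=\1\{\zeta[t]\le\alpha\}$ and $P_{\min}=\E[Pv^0]$. Since $\E v=\E v^0$, the \emph{excess power} of a scheduler is
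\begin{equation}\label{eq:excess}
\cE:=\E[Pv]-P_{\min}=\E[(P-\lambda)(v-v^0)]=\E\big[|P-\lambda|\,|v-v^0|\big]\ge0 .
\end{equation}
A slot that uses the rule $v=\1\{\zeta\le p\}$ contributes on average
\[
\varphi(p)=\int_\alpha^p(F^{-1}(s)-\lambda)\,ds .
\]
We also need the conjugate function $H(y)=\int_0^y(F(\lambda+s)-\alpha)\,ds$. Under (C),
\begin{equation}\label{eq:local}
\varphi(p)\sim\frac{\kappa}{2}(p-\alpha)^2\quad(p\to\alpha),\qquad
H(y)\sim\frac{y^2}{2\kappa}\quad(y\to0).
\end{equation}
Moreover, $\varphi$ is bounded on $[0,p_1]$ for every $p_1<1$, and $0\le H(y)\le|y|$.

\begin{lem}\label{lem:dual}
Assume (C). For every scheduler and every integrable $\mathcal F_{t-1}$-measurable $y$,
\begin{equation}\label{eq:dual}
\cE\ge\E[y\,(v[t]-\alpha)]-\E H(y).
\end{equation}
Along any sequence of schedulers with $\cE\to0$, we have $\Pr\{v\ne v^0\}\to0$.
\end{lem}

\begin{proof}
Since $v\in\{0,1\}$,
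\[
(P-\lambda-y)(v-v^0)\ge-(\lambda+y-P)^+-(P-\lambda-y)v^0 .
\]
The right side has conditional mean $-H(y)$ given $\mathcal F_{t-1}$, and $\E[yv^0]=\alpha\E y$. This proves \eqref{eq:dual}. By \eqref{eq:excess}, $\Pr\{v\neq v^0\}\le\Pr\{|P-\lambda|\le\delta\}+\cE/\delta$ for all $\delta>0$. As $F$ has no atom at $\lambda$, the second claim follows.
\end{proof}

\subsection{Optimization Problem}

We describe the achievable triples $(\cE,\bar D,\bar J)$ through either of the functions
\[
D^*(\epsilon,J)=\inf\{\bar D:\ \cE\le\epsilon,\ \bar J\le J\},\qquad
\epsilon^*(D,J)=\inf\{\cE:\ \bar D\le D,\ \bar J\le J\}.
\]
Both infima are over all schedulers. The problem studied in \cite{LCL} corresponds to $J=\infty$.

\section{Analysis of $M$-State Channels}\label{sec:finite}

\subsection{Structure of the Optimal Solution}

Assume (M). For integers $K,T\ge0$, the policy $\mathcal S(K,T)$ acts as follows.
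\begin{itemize}
\item If $h[t]<m$, it transmits whenever a packet is present.
\item If $h[t]=m$, it transmits if and only if the oldest packet has at least $K$ packets behind it and has waited at least $T$ slots.
\item If $h[t]>m$, it stays silent.
\end{itemize}
For $T=0$ this is a threshold policy of the kind found in \cite{LCL}.

Given a budget $\epsilon\in(0,1)$, put
\[
\chi=\frac{1-p_-}{\xi p_-}>1,\qquad K=\left\lceil\frac{\ln(1/\epsilon)}{\ln\chi}\right\rceil .
\]
Let $\tau$ be the time from the arrival of a typical packet to the $K$-th arrival after it. It is a sum of $K$ independent geometric variables with mean $1/\alpha$. For real $T\ge0$, let $\mu(T)$ and $s(T)$ be the mean and standard deviation of $\max\{\tau,T\}$.

\begin{thm}\label{thm:finite}
Assume (M). There are a constant $C_0$ and an integer $K_0\ge0$, depending only on $\alpha$ and the channel, such that the following hold for every $\epsilon\in(0,1)$.
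\begin{enumerate}
\item[(i)] For every scheduler with $\cE\le\epsilon$ there is a $T\ge0$ with
\[
\bar D\ge\mu(T)-C_0,\qquad \bar J\ge s(T)-C_0 .
\]
\item[(ii)] For every $T\ge0$, the policy $\mathcal S(K+K_0,\lceil T\rceil)$ has a steady state with
\[
\cE\le\epsilon,\qquad |\bar D-\mu(T)|\le C_0,\qquad|\bar J-s(T)|\le C_0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\pi_i=\Pr\{q=i\}$, and let $e=\Pr\{h<m,\,v=0\}$. By \eqref{eq:excess}, $e\le\epsilon/(P_m-P_{m-1})$. The queue need not be Markov, but stationarity still gives the local balance equation
\[
\Pr\{q[t-1]=i,\,a[t]=1,\,v[t]=0\}=\Pr\{q[t-1]=i+1,\,a[t]=0,\,v[t]=1\}.
\]
By causality, the left side is at most $\pi_i\alpha(1-p_-)+e$, and the right side is at least $\pi_{i+1}(1-\alpha)p_--e$. Also $\pi_0(1-\alpha)p_-\le e$. Hence $\pi_0\le C\epsilon$ and $\pi_{i+1}\le\chi\pi_i+C\epsilon$, which give
\[
\pi_i\le C\epsilon\chi^i\le C\chi^{i-K}.
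\]

Let $\Lambda$ be the backlog that a typical packet leaves behind. Then $\Pr\{\Lambda=i\}\le\pi_i/\alpha$, so $\|(K-\Lambda)^+\|\le C$. Under FIFO, $\Lambda$ is the number of later packets that have arrived by its departure. So $(\tau-W)^+$ is the time from the departure until $(K-\Lambda)^+$ more packets arrive. By causality, these arrivals are independent of $\Lambda$. Therefore $W'=\max\{W,\tau\}$ satisfies $\|W'-W\|\le C$.

The function $\mu$ is continuous and unbounded, and $\mu(0)=\E\tau\le\E W'$. Choose $T$ with $\mu(T)=\E W'$. Since $W'\ge\tau$, we have $|W'-T|\ge(\tau-T)^+$. Consequently
\[
\operatorname{Var}W'=\E(W'-T)^2-(\mu(T)-T)^2\ge\E((\tau-T)^+)^2-(\mu(T)-T)^2=s(T)^2 .
\]
The mean and standard deviation of $W$ differ from those of $W'$ by at most $\|W'-W\|$. This proves (i).

(ii) Consider $\mathcal S(K',T')$ for arbitrary integers $K',T'\ge0$.

\emph{Power.} In state $m$ the policy transmits exactly when
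\[
q[t-1]+a[t]>\max\{K',N_{T'}[t]\}.
\]
The resulting $q[t]$ is nondecreasing in $q[t-1]$ and in this threshold. Following \cite{Loynes}, start with an empty buffer at time $-n$ and let $n\to\infty$. The queue increases to a causal stationary limit. This limit lies between the stationary queues for the constant thresholds $K'$ and $\max\{K',T'\}$. These are birth--death chains, with finite means because $p_+>\alpha$. In the first chain $\pi_i=\chi\pi_{i-1}$ for $1\le i\le K'$. Hence our queue has $\Pr\{q=0\}\le\chi^{-K'}$.

The only slots that contribute to \eqref{eq:excess} have $h<m$ and no packet present. So $\cE\le P_m\chi^{-K'}$. Fix $K_0\ge0$ with $\chi^{K_0}\ge P_m$. Then $K'=K+K_0$ gives $\cE\le\epsilon$.

\emph{Delay.} Number the packets so that the typical one is packet $0$. Packet $n$ arrives in slot $A_n$ and leaves in slot $X_n$. It is eligible for state $m$ from slot
\[
R_n=\max\{A_{n+K'},\,A_n+T'\}
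\]
onward. We claim that, uniformly in $K'$ and $T'$,
\begin{equation}\label{eq:track}
\Pr\{|X_0-R_0|>x\}\le Ce^{-cx},\qquad x=0,1,2,\dots
\end{equation}

Suppose that $X_0>R_0+x$, and let $k\ge0$ be the least integer with $X_{-k-1}<R_{-k}$. Such a $k$ exists almost surely. Otherwise every earlier slot with $h\le m$ would be used, and $q[t]$ would tend to infinity as $t\to-\infty$, contradicting stationarity. In every slot of $[R_{-k},X_0]$ the oldest packet is eligible and has an index in $\{-k,\dots,0\}$. It follows that
\begin{equation}\label{eq:late}
[R_{-k},R_0+x]\ \text{contains at most $k$ slots with }h\le m .
\end{equation}

Suppose instead that $X_0<R_0-x$, and let $k\ge1$ be the least integer with $X_{-k}\ge R_{-k}$. It exists almost surely, because the slots with $h<m$ have rate $p_-<\alpha$ and cannot carry all earlier packets. Packets $-k+1,\dots,0$ left before becoming eligible, so
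\begin{equation}\label{eq:early}
(R_{-k},R_0-x)\ \text{contains at least $k$ slots with }h<m .
\end{equation}

Fix $\delta>0$ with $(1+\delta)p_-<\alpha<(1-\delta)p_+$. The difference $R_0-R_{-k}$ lies between $A_{K'}-A_{K'-k}$ and $A_0-A_{-k}$, each of which is a sum of $k$ independent geometric variables. By the Chernoff bound,
\[
|R_0-R_{-k}-k/\alpha|\le\delta(k+x)
\]
except with probability $Ce^{-c(k+x)}$. Condition on arrivals for which this holds. The channel states remain i.i.d.

The interval in \eqref{eq:late} then has at least $(1-\delta)(k/\alpha+x)$ slots, so \eqref{eq:late} has probability at most $Ce^{-c(k+x)}$. The interval in \eqref{eq:early} has at most $((1+\delta)k/\alpha-(1-\delta)x)^+$ slots. So \eqref{eq:early} is impossible unless $x\le Ck$, and it has probability at most $e^{-ck}$. Summing over $k$ proves \eqref{eq:track}.

Finally, take $K'=K+K_0$ and $T'=\lceil T\rceil$. Then $R_0-A_0$ differs from $\max\{\tau,T\}$ by at most $1+A_{K+K_0}-A_K$. Together with \eqref{eq:track}, this gives $\|W-\max\{\tau,T\}\|\le C$, and (ii) follows.
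\end{proof}

\emph{Remark}: Power is saved by keeping about $K$ packets in stock for the good states. A pure queue threshold holds this stock nearly constant, so the randomness of the arrivals passes into the delay. The age threshold moves that randomness back into the queue length, and only in the upward direction, where it costs no power.

\subsection{The Price of Low Jitter}

Let $D_0=K/\alpha$ and $J_0=\sqrt{\xi D_0}$ be the mean and standard deviation of $\tau$. By Theorem~\ref{thm:finite}, the least mean delay is $D_0+O(1)$. For a standard normal variable $G$, let $\hat\mu(x)$ and $\hat s(x)$ be the mean and standard deviation of $\max\{G,x\}$. As $x$ runs through $\mathbb R$, $\hat\mu$ increases continuously from $0$ to $\infty$, and $\hat s$ decreases strictly and continuously from $1$ to $0$.

\begin{cor}\label{cor:price}
Assume (M) and let $\epsilon\to0$.
\begin{enumerate}
\item[(i)] For each fixed $x\in\mathbb R$, $\;D^*(\epsilon,\hat s(x)J_0)=D_0+(\hat\mu(x)+o(1))J_0$.
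\item[(ii)] Schedulers with $\cE\le\epsilon$ and $\bar D\le D_0+o(J_0)$ have $\bar J\ge(1-o(1))J_0$. This includes the delay-optimal policy of \cite{LCL} with an unlimited buffer.
\item[(iii)] For each fixed $J>C_0$,
\[
D^*(\epsilon,J)=D_0+(1+o(1))\sqrt{2\xi D_0\ln D_0}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
The function $\mu$ is nondecreasing. The function $s$ is nonincreasing, because a $1$-Lipschitz map cannot increase a variance. Theorem~\ref{thm:finite} therefore gives
\begin{equation}\label{eq:sandwich}
s(T)\le J-C_0\ \Rightarrow\ D^*(\epsilon,J)\le\mu(T)+C_0,\qquad
s(T)>J+C_0\ \Rightarrow\ D^*(\epsilon,J)\ge\mu(T)-C_0 .
\end{equation}
The variable $(\tau-D_0)/J_0$ converges in distribution to $G$ and has bounded moments of every order. For $T=D_0+x'J_0$, this yields $(\mu(T)-D_0)/J_0\to\hat\mu(x')$ and $s(T)/J_0\to\hat s(x')$. Applying \eqref{eq:sandwich} with $x'$ on either side of $x$ proves (i).

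Part (ii) follows from (i), since $\hat\mu(x)>0$ for all $x$ and $\hat s(-\infty)=1$. The policy of \cite{LCL} is optimal in a class that contains $\mathcal S(K+K_0,0)$, so its mean delay is at most $D_0+C_0$.

For (iii), let $T=D_0+bJ_0\sqrt{\ln D_0}$ with $b>0$ fixed. By the moderate deviation principle \cite[Thm.~3.7.1]{DZ}, $\ln\Pr\{\tau>D_0+yJ_0\}\sim-y^2/2$ when $y\to\infty$ and $y=o(\sqrt K)$. So $\Pr\{\tau>T\}$ and $\Pr\{\tau>T+J_0\}$ both equal $D_0^{-b^2/2+o(1)}$. For every $n\ge2$,
\[
J_0^2\Pr\{\tau\le T\}\Pr\{\tau>T+J_0\}\le s(T)^2\le C_nJ_0^2\Pr\{\tau>T\}^{1-1/n}.
\]
The lower bound compares two independent copies of $\max\{\tau,T\}$, and the upper bound is H\"older's inequality. Hence $s(T)\to\infty$ if $b<\sqrt2$, and $s(T)\to0$ if $b>\sqrt2$. Since $T\le\mu(T)\le T+J_0$, the claim follows from \eqref{eq:sandwich}.
\end{proof}

\section{Analysis of Continuous Fading}\label{sec:cont}

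\subsection{The Tradeoff Surface}

Assume (C) throughout this section, and put
\[
\Gamma=\kappa(1-\alpha)^2/2 .
\]
The Fisher information of a law $\nu$ on $\mathbb R$ is
\begin{equation}\label{eq:fisherdef}
I(\nu)=\sup_{g\in C_c^\infty(\mathbb R)}\int(2g'-g^2)\,d\nu .
\end{equation}
It is finite exactly when $\nu$ has an absolutely continuous density $\rho$ with $\int\rho'^2/\rho<\infty$, and it then equals this integral \cite[Sec.~4.4]{Huber}. Equivalently, $\psi=\sqrt\rho$ lies in $H^1(\mathbb R)$ and $I(\nu)=4\int\psi'^2$. For a law on $[0,\infty)$ this forces $\psi(0)=0$. Define
\begin{align*}
\Phi(\beta)&=\inf\{I(\nu):\ \nu\text{ is a law on }[0,\infty)\text{ with mean}\le\beta\text{ and variance}\le1\},\\
\Psi(\gamma)&=\max_{0\le s\le2}\Big\{\frac s2\big(3+e^{-2s\gamma}\big)-s^2\Big\}.
\end{align*}
Neither function depends on the channel or the traffic. The function $\Psi$ is continuous and decreases from $\Psi(0)=1$ to $\Psi(\infty)=9/16$.

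\begin{thm}\label{thm:surface}
Assume (C). As $\min\{D,J\}\to\infty$, with no restriction on the relative size of $D$ and $J$,
\begin{equation}\label{eq:surface}
\epsilon^*(D,J)=(1+o(1))\,\frac{\Gamma}{J^2}\;\Phi\!\left(\frac DJ\right)\Psi\!\left(\frac{\xi D}{J^2}\right).
\end{equation}
\end{thm}

The proof occupies the rest of this section. We begin with the properties of $\Phi$. Let $-a_*=-2.3381\ldots$ be the first zero of the Airy function $\mathrm{Ai}$.

\begin{lem}\label{lem:phi}
The function $\Phi$ is finite, continuous and nonincreasing on $(0,\infty)$, and $\Phi(\beta)\to1$ as $\beta\to\infty$. Every law on $[0,\infty)$ with mean at most $1$ has $I(\nu)\ge16a_*^3/27$. Moreover, $\beta^2\Phi(\beta)=16a_*^3/27$ for $\beta\le\sqrt5$.
\end{lem}

\begin{proof}
The operator $-\psi''+x\psi$ on $(0,\infty)$, with $\psi(0)=0$, has least eigenvalue $a_*$ and eigenfunction $\mathrm{Ai}(x-a_*)$. Hence $I(\nu)/4+\int x\,d\nu\ge a_*$, with equality for the density $\rho\propto\mathrm{Ai}(x-a_*)^2$.

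This density satisfies $\rho'''=4(x-a_*)\rho'+2\rho$. Integrating against $x$ and $x^2$ gives the first two moments $2a_*/3$ and $8a_*^2/15$. Its mean is therefore $\sqrt5$ times its standard deviation, and it has the least Fisher information, $4a_*/3$, among laws with mean at most $2a_*/3$. Rescaling proves the last two claims.

Clearly $\Phi$ is nonincreasing. By scaling, $\beta^2\Phi(\beta)$ is the least information at mean at most $1$ and variance at most $\beta^{-2}$, so it is nondecreasing. These two facts imply continuity. The Cram\'er--Rao inequality gives $\Phi\ge1$. For the limit, approximate the square root of the standard normal density by functions in $C_c^\infty$, normalize to variance $1$, and shift the support into $(0,\infty)$.
\end{proof}

\emph{Remark}: Further values of $\Phi$ come from parabolic cylinder functions. For real $x_0$, let $\psi$ be the normalized ground state of $-\psi''+(x-x_0)^2\psi$ on $(0,\infty)$ with $\psi(0)=0$. If $\psi^2$ has mean $\mu$ and standard deviation $s$, then $\Phi(\mu/s)=4s^2\int\psi'^2$. To see this, shift a competing law to the right until its mean is $\mu$, and compare the Rayleigh quotients.

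\subsection{The Power Cost of a Delay Distribution}

\begin{thm}\label{thm:fisher}
Assume (C), let $\nu$ be a law on $[0,\infty)$, and let $L\to\infty$.
\begin{enumerate}
\item[(i)] If $W/L$ converges in distribution to $\nu$, then $\liminf L^2\cE\ge\Gamma I(\nu)$.
\item[(ii)] If $I(\nu)<\infty$, there are schedulers for which $W/L$ converges in distribution to $\nu$ and $L^2\cE\to\Gamma I(\nu)$. If $\nu$ has finite variance, they can be chosen so that the mean and variance of $W/L$ also converge to those of $\nu$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\ell=\alpha L$, and note that $\kappa\sigma^4/(2\alpha^2)=\Gamma$.

(i) We may assume that $\cE\to0$. By Lemma~\ref{lem:fifo}, $\hat q=q[t-1]/\ell$ converges in distribution to $\nu$. Let $g\in C_c^\infty(\mathbb R)$. A primitive of $g$ has the same mean at $q[t]/\ell$ and at $q[t-1]/\ell$. Taylor's formula and causality therefore give
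\[
\ell\,\E[g(\hat q)(v[t]-\alpha)]=\tfrac12\E[g'(\hat q)(a[t]-v[t])^2]+O(1/\ell).
\]
By Lemma~\ref{lem:dual}, we may replace $v$ by $v^0$ on the right at a cost $o(1)$. The variable $(a[t]-v^0[t])^2$ is independent of $\hat q$ and has mean $2\sigma^2$. So the right side tends to $\sigma^2\int g'\,d\nu$. Now use \eqref{eq:dual} with $y=\kappa\sigma^2g(\hat q)/\ell$, together with \eqref{eq:local}:
\[
\liminf\ell^2\cE\ge\frac{\kappa\sigma^4}{2}\int(2g'-g^2)\,d\nu .
\]
Taking the supremum over $g$ proves (i).

(ii) First let $\nu$ have a density of the form
\begin{equation}\label{eq:nice}
\rho(x)=(1-\delta)\psi(x)^2+\tfrac{\delta}{2}x^2e^{-x},\qquad \psi\in C_c^\infty(0,\infty),\quad \textstyle\int\psi^2=1,\quad0<\delta<1 .
\end{equation}
Define probabilities $\pi_i\propto\rho((i+1)/\ell)$ for $i\ge0$, put $\pi_{-1}=0$, and set
\[
s_i=\alpha\pi_{i-1}+(1-\alpha)\pi_i,\qquad p_i=\alpha\pi_{i-1}/s_i .
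\]
When $q[t-1]+a[t]=i$, transmit if and only if $\zeta[t]\le p_i$. This is feasible because $p_0=0$. The queue is a birth--death chain with $\pi_{i-1}\alpha(1-p_i)=\pi_i(1-\alpha)p_i$, so $\pi$ is its stationary law. Hence
\[
\cE=\sum_{i\ge0}s_i\varphi(p_i),\qquad p_i-\alpha=\sigma^2\,\frac{\pi_{i-1}-\pi_i}{s_i}.
\]
For $i=\lfloor x\ell\rfloor$ with $x>0$, \eqref{eq:local} gives $\ell^3s_i\varphi(p_i)\to\kappa\sigma^4\rho'(x)^2/(2\rho(x))$. Since $(\ln\rho)'$ is bounded below, $\sup_ip_i\le\alpha+O(1/\ell)$. Thus $\varphi(p_i)\le C(p_i-\alpha)^2$ for large $\ell$, and
\[
\ell^3s_i\varphi(p_i)\le C\ell^3(\sqrt{\pi_i}-\sqrt{\pi_{i-1}})^2\le C_\rho\, e^{-x/2}.
\]
Dominated convergence gives $L^2\cE\to\Gamma I(\nu)$. The law of $q/\ell$ converges to $\nu$ together with its first two moments. By Lemma~\ref{lem:fifo} with $d=0$, so does the law of $W/L$.

For general $\nu$, the square root of the density lies in $H_0^1(0,\infty)$. By truncating, shifting and mollifying, we can approximate it in $H^1$ by normalized functions $\psi\in C_c^\infty(0,\infty)$. If $\nu$ has finite variance, the approximation also holds in $L^2(x^2dx)$. By \eqref{eq:fisherdef}, $I$ is convex, so the density \eqref{eq:nice} has information at most $4\int\psi'^2+C\delta$. A diagonal choice with $\delta\to0$, combined with (i), completes the proof.
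\end{proof}

\subsection{A Lower Bound for Long Delays}

When $D\gg J$, Theorem~\ref{thm:fisher} no longer gives a sharp bound, and we work with $z_d$ in place of $q$. For $\omega>0$ and an integer $d\ge0$, define
\[
w_d(s)=\tfrac12\big(e^{-\omega|s-d|}+e^{-\omega(s+d)}\big)\quad(s\ge0),\qquad
\Psi_\pm(x)=\frac{3+(1\pm2x)e^{-2x}}4 .
\]
Then $0<w_d\le1$ and $|w_d'|\le\omega w_d$. With $x=\omega d$, direct integration over $(0,\infty)$ gives
\begin{equation}\label{eq:kernel}
\omega\!\int w_d=1,\qquad
\omega\!\int w_d^2=\Psi_+(x)-\tfrac12,\qquad
\frac1\omega\!\int w_d'^2=\Psi_-(x)-\tfrac12 .
\end{equation}
The last two quantities add up to $w_d(d)=(1+e^{-2x})/2$.

\begin{lem}\label{lem:lower}
If $J\to\infty$ and $\xi D/J^2\to\gamma\in[0,\infty]$, then $\liminf J^2\epsilon^*(D,J)\ge\Gamma\Psi(\gamma)$.
\end{lem}

\begin{proof}
Take schedulers with $\bar D\le D$ and $\bar J\le J$. We may assume that $\cE\to0$. Let $d=\lfloor\bar D\rfloor+1$ and $z=z_d$. By Lemma~\ref{lem:fifo}, $\|z\|\le(1+o(1))\alpha J$. Fix $s\in(0,2]$ and put $\omega=s\xi/J^2$. With
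\[
b[t]=a[t]-\alpha,\qquad e[t]=\alpha-v^0[t],\qquad u[t]=v[t]-v^0[t],
\]
the dynamics become
\begin{equation}\label{eq:z}
z[t]-z[t-1]=b[t-d]+e[t]-u[t].
\end{equation}
All the variables $b[t]$ and $e[t]$ are independent and centered, with variance $\sigma^2$. By Lemma~\ref{lem:dual}, $\|u\|\to0$.

We project \eqref{eq:z} onto these variables. Let $(n,d')$ be either $(b,d)$ or $(e,0)$, and define
\[
k_j=\sigma^{-2}\,\E\big[z[t]\,n[t-j]\big],\qquad c_j=\sigma^{-2}\,\E\big[u[t]\,n[t-j]\big].
\]
Both sequences are square summable. Causality gives $k_{-1}=0$, and \eqref{eq:z} gives $k_j-k_{j-1}=\1\{j=d'\}-c_j$ for $j\ge0$. Multiply by $w(j)$, where $w=w_{d'}$, and sum by parts:
\[
w(d')-c_0w(0)=\sum_{j\ge1}c_jw(j)+\sum_{j\ge0}k_j\big(w(j)-w(j+1)\big).
\]
By \eqref{eq:kernel} and $|w'|\le\omega w$,
\[
\sum_{j\ge1}w(j)^2+\omega^{-2}\sum_{j\ge0}(w(j)-w(j+1))^2\le e^{2\omega}\!\int w^2+\omega^{-2}\!\int w'^2\le\frac{e^{2\omega}w(d')}{\omega}.
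\]
The Cauchy--Schwarz inequality now yields
\[
\sum_{j\ge1}c_j^2+\omega^2\sum_{j\ge0}k_j^2\ge\omega e^{-2\omega}\big(w(d')-2|c_0|\big),
\]
where $|c_0|\le\|u\|/\sigma\to0$.

Let $U$ be the orthogonal projection of $u[t]$ onto the closed span of $\{b[t-j],e[t-j]:j\ge1\}$. Add the last inequality for the two choices of $(n,d')$, and apply Bessel's inequality to $z$:
\begin{equation}\label{eq:lq}
\|U\|^2+\omega^2\|z\|^2\ge\sigma^2\omega\left(\frac{3+e^{-2\omega d}}2-o(1)\right).
\end{equation}

It remains to charge $U$ to the power. The variable $U$ is $\mathcal F_{t-1}$-measurable, with $\E[U(v[t]-\alpha)]=\|U\|^2$ and $\|U\|\le\|u\|\to0$. It is a sum of independent centered terms of bounded kurtosis, so $\E U^4\le C\|U\|^4$. By \eqref{eq:local}, for every $\delta>0$ we have $H(y)\le(1+\delta)y^2/(2\kappa)+C_\delta y^4$. So \eqref{eq:dual} with $y=\kappa U$ gives
\[
\cE\ge(1-o(1))\frac\kappa2\|U\|^2 .
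\]
In \eqref{eq:lq} we have $\sigma^2\omega=s(1-\alpha)^2/J^2$ and $\omega^2\|z\|^2\le(s^2+o(1))(1-\alpha)^2/J^2$. Also $\limsup\omega d\le s\gamma$. Therefore
\[
\liminf J^2\cE\ge\Gamma\Big(\frac s2\big(3+e^{-2s\gamma}\big)-s^2\Big).
\]
Maximizing over $s$ proves the lemma.
\end{proof}

\subsection{Derivation of the Transmission Parameters for Long Delays}

The proof above suggests a scheduler. It smooths the arrivals with the kernel $w_d$, transmits at the smoothed rate, and corrects the channel's fluctuations by weak feedback.

\begin{lem}\label{lem:upper}
Fix $x>0$. As $d\to\infty$, there are schedulers with
\[
\bar D=d+O(1),\qquad \bar J^2\sim\frac{\xi d\,\Psi_-(x)}{x},\qquad
\limsup\bar J^2\cE\le\Gamma\,\Psi_+(x)\Psi_-(x).
\]
\end{lem}

\begin{proof}
Put $\omega=x/d$, $\theta=\sqrt\omega$, $b=a-\alpha$ and $\delta=\min\{\alpha,1-\alpha\}/8$. Constants in this proof may depend on $x$.

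\emph{Step 1: the policy.} Since $\E P$ may be infinite, we must keep the transmission probability away from $1$. Let
\[
Y_\pm[t]=\sup_{j\ge0}\big\{\pm(N_j[t]-\alpha j)-4\delta j\big\},\qquad Y=\tfrac12(Y_+-Y_-),\qquad
\tilde a[t]=a[t]-Y[t]+Y[t-1].
\]
The variable $Y$ does not depend on $d$ and has exponential tails. Lindley's recursion gives
\[
\pm b[t]-Y_\pm[t]+Y_\pm[t-1]=\min\{4\delta,\;Y_\pm[t-1]\pm b[t]\}.
\]
Subtracting these two identities shows that $2(\tilde a-\alpha)\in[-\alpha-4\delta,\,1-\alpha+4\delta]$. Hence $\tilde a\in[2\delta,1-2\delta]$.

Let $c_0=0$ and $c_j=\omega\int_{j-1}^jw_d$ for $j\ge1$, so that $\sum_jc_j=1$. For $j\ge0$, let
\[
k_j=\1\{j\ge d\}-(c_0+\dots+c_j)=-w_d'(j+)/\omega .
\]
The second equality holds because $w_d'(0)=0$, $w_d''=\omega^2w_d$ away from $d$, and $w_d'$ jumps by $-\omega$ at $d$. From \eqref{eq:kernel} and $|w_d'|\le\omega w_d$,
\begin{equation}\label{eq:sums}
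\sum_jc_j^2\sim\omega\big(\Psi_+(x)-\tfrac12\big),\qquad
\sum_jk_j^2\sim\frac{\Psi_-(x)-\frac12}{\omega},\qquad
\sum_{j\ge1}|c_j-c_{j-1}|\le2\omega .
\end{equation}
Define a reference rate and a reference backlog by
\[
r[t]=\sum_{j\ge1}c_j\tilde a[t-j],\qquad
B[t]=N_d[t]+\sum_{j\ge0}k_jb[t-j]+\sum_{j\ge1}c_jY[t-j].
\]
Differencing gives $B[t]-B[t-1]=a[t]-r[t]$. Let $y[t]=q[t]-B[t]$, and let $\clip$ denote truncation to $[-\delta,\delta]$. The policy transmits if and only if a packet is present and
\[
\zeta[t]\le p[t]:=r[t]+\clip(\omega y[t-1])\in[\delta,1-\delta].
\]
It follows that
\begin{equation}\label{eq:y}
y[t]-y[t-1]=r[t]-v[t]=-\clip(\omega y[t-1])+\tilde e[t]+\iota[t],
\end{equation}
where $\tilde e[t]=p[t]-\1\{\zeta[t]\le p[t]\}$ and $0\le\iota[t]\le\1\{q[t-1]=0\}$.

\emph{Step 2: the steady state.} The variable $B-\alpha d$ is the sum of two terms. One is a linear form in $b$ whose squared coefficients add up to $O(1/\omega)$. The other is an average of copies of $Y$. Hoeffding's lemma and the inequalities of Jensen and Cauchy--Schwarz give, for large $d$,
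\begin{equation}\label{eq:B}
\E e^{\pm\theta(B-\alpha d)}\le C .
\end{equation}
Let $V=\cosh(\theta y)$. The increments of $y$ are at most $1$ in absolute value, and $y=-B$ when the queue is empty. By Taylor's formula and \eqref{eq:y},
\[
\E\big[V[t]-V[t-1]\mid\mathcal F_{t-1}\big]\le-\omega\min\{\theta|y|,\delta/\theta\}\,|\sinh(\theta y)|+2\omega V+\theta e^{-\theta B},
\]
with the right side evaluated at time $t-1$. For large $d$, the first term is at most $-3\omega V$ whenever $\theta|y|\ge4$. Since $\theta d=x/\theta$, \eqref{eq:B} shows that the last term has mean $o(\omega)$. Hence
\[
\E V[t]\le(1-\omega)\E V[t-1]+C\omega .
\]

The map $q[t-1]\mapsto q[t]$ is nondecreasing, because $v[t]$ can change by at most $1$. Start from an empty buffer at time $-n$, where $\E V$ is finite by \eqref{eq:B}, and let $n\to\infty$. The queue increases to a causal stationary limit, and Fatou's lemma gives
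\begin{equation}\label{eq:cosh}
\E\cosh(\theta y)\le C .
\end{equation}
In particular, the limit is a scheduler. From \eqref{eq:B} and \eqref{eq:cosh},
\begin{equation}\label{eq:empty}
\Pr\{q=0\}\le\E e^{-\theta(B+y)/2}\le Ce^{-c/\theta},\qquad
\|\omega y-\clip(\omega y)\|\le Ce^{-c/\theta}.
\end{equation}

\emph{Step 3: performance.} Summation by parts and \eqref{eq:sums} give $r[t]-\alpha=\sum_jc_jb[t-j]+O(\omega)$ in $L^4$. With \eqref{eq:cosh}, this implies $\E(p-\alpha)^4=O(\omega^2)$. By \eqref{eq:y} and \eqref{eq:empty},
\[
y[t]=\sum_{j\ge0}(1-\omega)^j\tilde e[t-j]+o(1)\quad\text{in }L^2 .
\]
Given all arrivals and all earlier channel variables, $\tilde e[t]$ has mean zero. So the $\tilde e[t]$ are orthogonal to each other and to every square-integrable function of the arrivals. Their variance $\E[p(1-p)]$ tends to $\sigma^2$, so $\|y\|^2\sim\sigma^2/(2\omega)$. Using this orthogonality and \eqref{eq:sums},
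\begin{align*}
\|p-\alpha\|^2&\sim\sigma^2\sum_jc_j^2+\omega^2\|y\|^2\sim\sigma^2\omega\,\Psi_+(x),\\
\|z_d\|^2&\sim\sigma^2\sum_jk_j^2+\|y\|^2\sim\sigma^2\Psi_-(x)/\omega .
\end{align*}
Also $\E z_d=\E Y+\E y=O(1)$. Lemma~\ref{lem:fifo} now gives $\bar D=d+O(1)$ and $\bar J^2\sim\xi\Psi_-(x)/\omega$.

Finally, $\cE\le\E\varphi(p)+\lambda\Pr\{q=0\}$. Since $p\le1-\delta$, relation \eqref{eq:local}, the fourth moment bound and \eqref{eq:empty} give $\cE\le(1+o(1))\kappa\sigma^2\omega\Psi_+(x)/2$. As $\kappa\sigma^2\xi/2=\Gamma$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:surface} and a Universal Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
By passing to subsequences, we may assume that $D/J\to\beta$ and $\xi D/J^2\to\gamma$, with $\beta,\gamma\in[0,\infty]$.

\emph{Case $\beta<\infty$.} Here $\gamma=0$. Let $I_\beta$ be the infimum of $I(\nu)$ over laws on $[0,\infty)$ with mean at most $1$ and variance at most $\beta^{-2}$. For $\beta=0$ the variance is unconstrained. By Lemma~\ref{lem:phi}, \eqref{eq:surface} is equivalent to $D^2\epsilon^*(D,J)\to\Gamma I_\beta$.

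For schedulers that meet the constraints, the laws of $W/D$ are tight. The mean and variance of nonnegative variables are lower semicontinuous under weak convergence, so every limit law is admissible for $I_\beta$. Theorem~\ref{thm:fisher}(i) gives the lower bound.

For the upper bound, take a nearly optimal law of finite variance. For $\beta=0$, the Airy law of Lemma~\ref{lem:phi} serves. Shrink it by a factor $1-\delta$ and apply Theorem~\ref{thm:fisher}(ii) with $L=D$. The resulting schedulers eventually meet both constraints. Now let $\delta\to0$.

\emph{Case $\beta=\infty$.} Here $\Phi(D/J)\to1$, and Lemma~\ref{lem:lower} is the lower bound. If $\gamma=0$, use $\epsilon^*(D,J)\le\epsilon^*(\beta'J,J)$ for fixed $\beta'$, apply the first case, and let $\beta'\to\infty$.

If $\gamma>0$, fix $\gamma'\in(0,\gamma)$. By the intermediate value theorem there is an $x>0$ with $x/\Psi_-(x)=\gamma'$. Taking $s=\Psi_-(x)$ in the definition of $\Psi$ gives
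\[
\Psi(\gamma')\ge\Psi_-(x)\big(\Psi_+(x)+\Psi_-(x)\big)-\Psi_-(x)^2=\Psi_+(x)\Psi_-(x).
\]
Apply Lemma~\ref{lem:upper} with $d=\lfloor(1-\delta)\gamma'J^2/\xi\rfloor$. Then $\bar J^2\sim(1-\delta)J^2$, and eventually $\bar D\le D$. Hence $\limsup J^2\epsilon^*(D,J)\le\Gamma\Psi(\gamma')/(1-\delta)$. Let $\delta\to0$ and $\gamma'\to\gamma$.
\end{proof}

\begin{cor}\label{cor:ratio}
Assume (C). Let $D_{\min}(\epsilon)$ and $J_{\min}(\epsilon)$ be the infima of $\bar D$ and of $\bar J$, taken separately over all schedulers with $\cE\le\epsilon$. As $\epsilon\to0$,
\[
\epsilon J_{\min}^2\to\frac{9}{32}\kappa(1-\alpha)^2,\qquad
\frac{J_{\min}}{D_{\min}}\to\frac{9\sqrt3}{16\,a_*^{3/2}}=0.2725\ldots
\]
\end{cor}

\begin{proof}
Letting $D\to\infty$ first in \eqref{eq:surface} gives $\epsilon^*(\infty,J)\sim9\Gamma/(16J^2)$. In the case $\beta=0$ above, the lower bound does not use the jitter constraint, so $\epsilon^*(D,\infty)\sim16a_*^3\Gamma/(27D^2)$. Both functions are nonincreasing, and inverting them gives the result.
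\end{proof}

\emph{Remark}: At a fixed small excess power, \eqref{eq:surface} has three landmarks, stated here to leading order. At mean delay $D_{\min}$, a jitter of $D_{\min}/\sqrt5\approx0.447D_{\min}$ is achievable. Over the whole range $D_{\min}\ll D\ll D_{\min}^2$, the least jitter stays at $\sqrt{\Gamma/\epsilon}\approx0.363D_{\min}$. It drops by a further factor $3/4$ when $D\gg D_{\min}^2$, and no amount of delay lowers it again.

\section{Numerical Results}\label{sec:num}

The values in this section are evaluations of the limiting formulas, not simulations.

The three-state example of \cite{LCL}, with state probabilities $(0.25,0.5,0.25)$ and $\alpha\in\{0.3,0.4,0.5\}$, satisfies (M) with $m=2$. For $\alpha=0.5$ we have $\chi=3$ and $\xi=1$, so $D_0=2\lceil\log_3(1/\epsilon)\rceil$ and $J_0=\sqrt{D_0}$. Table~\ref{tab:finite} lists points on the curve of Corollary~\ref{cor:price}(i). Setting the age threshold to $D_0$ removes about $42\%$ of the jitter and adds about $0.4J_0$ slots of mean delay.

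\begin{table}[h]
\centering
\caption{$M$-state channels: age threshold $T=D_0+xJ_0$, in the limit $\epsilon\to0$}\label{tab:finite}
\begin{tabular}{l|ccccc}
$x$ & $-\infty$ & $-1$ & $0$ & $1$ & $2$\\\hline
$(\bar D-D_0)/J_0$ & 0 & 0.083 & 0.399 & 1.083 & 2.008\\
$\bar J/J_0$ & 1 & 0.867 & 0.584 & 0.262 & 0.075
\end{tabular}
\end{table}

For continuous fading, Lemmas~\ref{lem:lower} and~\ref{lem:upper} force equality in the bound on $\Psi(\gamma')$ used above. That is, $\Psi(x/\Psi_-(x))=\Psi_+(x)\Psi_-(x)$. Table~\ref{tab:cont} evaluates this formula. Most of the gain from preview is obtained once $\xi D$ is comparable to $J^2$.

\begin{table}[h]
\centering
\caption{Continuous fading: the preview factor}\label{tab:cont}
\begin{tabular}{l|cccccc}
$\gamma=\xi D/J^2$ & 0 & 0.303 & 0.667 & 1.396 & 2.716 & $\infty$\\\hline
$\Psi(\gamma)$ & 1 & 0.807 & 0.700 & 0.610 & 0.569 & 0.5625
\end{tabular}
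\end{table}

\section{Conclusions}\label{sec:concl}

We determined the power--delay--jitter tradeoff near minimum power for a fixed-modulation link with Bernoulli arrivals and i.i.d.\ fading, over all stationary causal FIFO schedulers. On an $M$-state channel satisfying (M), thresholds on the channel, the queue and the packet age are optimal to within a bounded number of slots. Jitter can then be kept bounded at a vanishing relative cost in mean delay. Under condition (C), the excess power is asymptotically a Fisher information multiplied by a preview factor, and the least jitter is a universal fraction of the least mean delay.

Our results do not give the exact optimal policy at a fixed power budget. They also leave open the finitely many arrival rates $\alpha=\eta_1+\dots+\eta_m$, as well as correlated fading and adaptive modulation.

\begin{thebibliography}{99}
\bibitem{CC} B. E. Collins and R. L. Cruz, ``Transmission policies for time varying channels with average delay constraints,'' in \emph{Proc. Allerton Conf.}, 1999.
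\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.
\bibitem{Neely} M. J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.
\bibitem{VM} Vineeth B. S. and U. Mukherji, ``On the tradeoff of average delay and average power for fading point-to-point links with monotone policies,'' arXiv:1309.5686.
\bibitem{LCL} J. Liu, W. Chen, and K. B. Letaief, ``Joint channel and queue aware scheduling for wireless links with multiple fading states,'' arXiv:1509.05137.
\bibitem{WLCE} M. Wang, J. Liu, W. Chen, and A. Ephremides, ``Joint queue-aware and channel-aware delay optimal scheduling of arbitrarily bursty traffic over multi-state time-varying channels,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~1, 2019.
\bibitem{ZCLS} X. Zhao, W. Chen, J. Lee, and N. B. Shroff, ``Delay-optimal and energy-efficient communications with Markovian arrivals,'' arXiv:1908.11797.
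\bibitem{DSSS} M. Dutta, G. Saha, R. Singh, and N. B. Shroff, ``Delay-optimal transmission scheduling policies for time-correlated fading channels,'' arXiv:2511.18048.
\bibitem{VZF} D. C. Verma, H. Zhang, and D. Ferrari, ``Delay jitter control for real-time communication in a packet switching network,'' in \emph{Proc. IEEE TriComm}, 1991.
\bibitem{MP} Y. Mansour and B. Patt-Shamir, ``Jitter control in QoS networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~9, no.~4, 2001.
\bibitem{Paul} P. Paul, C. K. Thomas, W. Saad, E. W. Burger, and M. R. Bhatnagar, ``Jitter performance evaluation for resilient vehicular systems,'' arXiv:2603.20291.
\bibitem{HN} R. Haji and G. F. Newell, ``A relation between stationary queue and waiting time distributions,'' \emph{J. Appl. Probab.}, vol.~8, no.~3, 1971.
\bibitem{Holland} C. J. Holland, ``A new energy characterization of the smallest eigenvalue of the Schr\"odinger equation,'' \emph{Comm. Pure Appl. Math.}, vol.~30, 1977.
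\bibitem{KR} J. Kim and R. S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Oper. Res.}, vol.~66, no.~2, 2018.
\bibitem{Tomizuka} M. Tomizuka, ``Optimal continuous finite preview problem,'' \emph{IEEE Trans. Autom. Control}, vol.~20, no.~3, 1975.
\bibitem{GKH} S. C. Graves, D. B. Kletter, and W. B. Hetzel, ``A dynamic model for requirements planning with application to supply chain optimization,'' \emph{Oper. Res.}, vol.~46, no.~3 (suppl.), 1998.
\bibitem{SSX} J. Spencer, M. Sudan, and K. Xu, ``Queuing with future information,'' \emph{Ann. Appl. Probab.}, vol.~24, no.~5, 2014.
\bibitem{Kingman} J. F. C. Kingman, ``The effect of queue discipline on waiting time variance,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.
\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.
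\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.
\bibitem{Huber} P. J. Huber, \emph{Robust Statistics}. Wiley, 1981.
\end{thebibliography}

\end{document}
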